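\documentclass[letterpaper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\LR}{\mathcal{L}}
\newcommand{\HS}[1]{\Vert #1\Vert_{\mathrm{HS}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[A triple-logarithm law for spherical autoregressions]{A triple-logarithm law for parametric autoregressive processes on the sphere}
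\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Gaussian spherical autoregression of order 1 with eigenvalues $G\ell^{-\alpha}$, where $0<|G|<1$ and $1<\alpha\le a_2$, observed over $N$ time steps up to the multipole $L$. Although the operator has only two parameters, its minimax squared Hilbert--Schmidt risk on the observed multipoles is $(2+o(1))N^{-1}\log\log\log L$ as $L\to\infty$, uniformly in $N$. We determine the normalized root risk up to an additive $o(1)$ and attain it without knowing the noise spectrum. We also find the sharp signal strength needed to detect the operator and to estimate its parameters. Finally, for a fixed parameter and known noise spectrum, we find the triple exponential growth of $L$ at which conditional maximum likelihood over $\alpha\in[1,a_2]$ stops being consistent.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

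This paper establishes sharp lower bounds for the estimation of a spherical autoregressive process of order 1 whose eigenvalues follow a power law. The SPHAR(1) model of \cite{CM} is
\begin{equation}\label{eq:model}
T(x,t)=\big(\Phi T(\cdot,t-1)\big)(x)+Z(x,t),\qquad (x,t)\in\mathbb S^2\times\mathbb Z,
\end{equation}
where $Z$ is a Gaussian spherical white noise and $\Phi$ multiplies the spherical harmonics of degree $\ell$ by a number $\phi_\ell$. Caponera and Durastanti \cite{CD} study the specification
\begin{equation}\label{eq:power}
\phi_\ell=G\ell^{-\alpha},\qquad 0<|G|<1,\quad \alpha>1 .
\end{equation}
The inequality $\alpha>1$ says exactly that $\Phi$ is Hilbert--Schmidt. Using $N$ time steps and the multipoles $\ell\le L_N$, they prove that nonlinear least squares (NLS) is consistent and that its estimate of $\alpha$ is asymptotically normal at the rate $\sqrt N$. Their theorems have three restrictions. The exponent lies in an interval $[a_1,a_2]$ with $a_1>1$, the amplitude $G\neq0$ is fixed, and $L_N\to\infty$ with $\log L_N=o(N^{1/4})$.

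We ask what any estimator can achieve when these restrictions are relaxed, with $a_2$ kept fixed. Write $\log_k$ for the $k$-fold iterated logarithm and $\HS{\cdot}$ for the Hilbert--Schmidt norm on the multipoles $1\le\ell\le L$. Theorem \ref{th:risk} shows that, as $L\to\infty$ and uniformly in $N\ge1$,
\begin{equation}\label{eq:headline}
\inf_{\wh\Phi}\ \sup_{0<|G|<1,\ 1<\alpha\le a_2}\Big(N\,\E\HS{\wh\Phi-\Phi}^2\Big)^{1/2}
=\sqrt{2\log_3L}-\sqrt{\log_4L}+o(1).
\end{equation}
Thus no estimator has the parametric rate uniformly over $1<\alpha\le a_2$, and the minimax risk tends to zero if and only if $\log_3L_N=o(N)$. If the whole field is observed, every estimator has infinite maximal risk at every sample size. A cut-off $a_1>1$ restores the rate $1/N$, with an optimal constant asymptotic to $2\log_2(1/(a_1-1))$ as $a_1\downarrow1$. In the setting of \cite{CD}, the constant of NLS at the exponent $\alpha$ is at least of order $(\alpha-1)^{-3}$ (Proposition \ref{prop:nls}).

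The same scale governs the parameters. In Theorem \ref{th:threshold} we restrict the class in \eqref{eq:headline} by $\sqrt N\HS{\Phi}\ge\sqrt{2\log_3L}+x$. The minimax probability of missing $G$ by a fixed relative error $\varepsilon\in(0,1)$ then tends to the standard Gaussian tail at $x$. The same limit holds for estimating $\alpha$ on its natural scale, and for the sum of the two error probabilities in testing $\Phi=0$.

The triple logarithm also appears at a fixed parameter. If the noise spectrum is known, weighting the NLS objective by its inverse gives the conditional maximum likelihood estimator. Theorem \ref{th:mle} shows that this estimator, computed over $\alpha\in[1,a_2]$, is consistent when $\limsup N^{-1}\log_3L_N<\kappa$ and converges to the wrong point $(0,1)$ when $\liminf N^{-1}\log_3L_N>\kappa$, for an explicit $\kappa=\kappa(G,\alpha)$.

Nonparametric estimators for \eqref{eq:model} are analyzed in \cite{CM,CDV}. The closest lower bound that we know is due to Durastanti and Vidotto \cite{DV}, who obtain the Hilbert--Schmidt minimax rate over Sobolev classes; see \cite{MR} for minimax prediction in general functional autoregressions. Lower bounds for these large classes do not apply to the family \eqref{eq:power}. For regression on a power-law trend, Robinson \cite{Rob} develops the theory of NLS with nonzero amplitudes and with exponents kept away from the critical value $-1/2$, which corresponds to $\alpha=1$ here.

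The mechanism behind our results is that, near $\alpha=1$, the normalized score for $G$ is a random Dirichlet series close to its abscissa of convergence. It decorrelates on the scale of $\log(\alpha-1)$, so the model contains about $\log\log L$ almost orthogonal directions. The law of the iterated logarithm for such series, with random signs as coefficients, is due to Aymone, Fr\'ometa and Misturini \cite{AFM}.

Several other ideas are borrowed. Upcrossing bounds for a parameter that disappears under the null are used by Davies \cite{Dav}. An iterated logarithm as the price of adaptation appears in \cite{Spo}, and scale-dependent thresholds in \cite{DS}. Our lower bounds use the strong converse argument of Wolfowitz \cite{Wol} and the truncated second moment method, see \cite{IS}. The second term of \eqref{eq:headline} has the form familiar from sparse normal means, see \cite{Joh}. To carry these ideas over to \eqref{eq:model}, we couple the autoregression with a Gaussian sequence model, in a way that is accurate for every $N\ge1$.

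Section \ref{sec:prel} fixes the notation and the assumptions. The theorems are stated and proved in Section \ref{sec:main}, using lemmas that are proved in Section \ref{sec:aux}.

\section{Preliminaries}\label{sec:prel}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm of vectors and sequences, $\|X\|_p=(\E|X|^p)^{1/p}$, and $F$ for the standard normal distribution function. The number $a_2>1$ is fixed. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $a_2$, and $x\asymp y$ means $cy\le x\le Cy$.

Let $d_\ell=2\ell+1$. Let $\va_\ell(t),\vz_\ell(t)\in\R^{d_\ell}$ collect the coefficients of $T(\cdot,t)$ and $Z(\cdot,t)$ on the real spherical harmonics of degree $\ell\ge1$. Then \eqref{eq:model} reads
\begin{equation}\label{eq:ar}
\va_\ell(t)=\phi_\ell\va_\ell(t-1)+\vz_\ell(t),
\end{equation}
where the vectors $\vz_\ell(t)\sim\mathcal N(0,C_{\ell;Z}I)$ are independent over $\ell$ and $t$, see \cite{CM}. In the stationary solution, $\va_\ell(t)\sim\mathcal N(0,C_{\ell;Z}(1-\phi_\ell^2)^{-1}I)$.

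\begin{condition}\label{cond:model}
The process \eqref{eq:ar} is stationary, with $C_{\ell;Z}>0$, $\sum_\ell d_\ell C_{\ell;Z}<\infty$ and $\phi_\ell=G\ell^{-\alpha}$, where $|G|<1$ and $1<\alpha\le a_2$. We observe $\va_\ell(t)$ for $1\le\ell\le L$ and $0\le t\le N$, where $N\ge1$ and $2\le L\le\infty$.
\end{condition}

This condition is in force throughout. We write $\PP_\theta$ for the law of the data at $\theta=(G,\alpha)$, and $\PP_0$ when $G=0$. Sums over $\ell$ run over $1\le\ell\le L$ unless indicated. For an isotropic operator $\Psi$ with eigenvalues $\psi_\ell$, put $\HS{\Psi}^2=\sum_\ell d_\ell\psi_\ell^2$. This is the squared $L^2$ norm of its truncated kernel. It suffices to consider isotropic estimators of $\Phi$, since orthogonal projection onto the isotropic operators does not increase the loss.

With the convention $1/\log\infty=0$, define
\begin{equation}\label{eq:scales}
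s(\alpha)=\alpha-1+\frac1{\log L},\qquad \tau(\alpha)=3+\log\frac{2a_2}{s(\alpha)},\qquad \lambda(\tau)=\sqrt{2\log\tau}.
\end{equation}
Here $\alpha\in[1,a_2]$ if $L<\infty$, and $\alpha\in(1,a_2]$ if $L=\infty$. The range of $\tau$ is a closed interval $J\subset[3,\infty)$, and we use $\alpha$ and $\tau$ interchangeably as coordinates.

\begin{condition}\label{cond:regime}
We consider a sequence of triples $(N,L,a_1)$ with $1\le a_1<a_2$ and $s(a_1)>0$, along which
\[
b:=\Big(a_1-1+\frac1{\log L}\Big)^{-1}\to\infty .
\]
The parameter space is $\Theta=\{(G,\alpha):0<|G|<1,\ a_1<\alpha\le a_2\}$.
\end{condition}

Nothing is required of $N$. The two main cases are $a_1=1$, where $b=\log L$, and $L=\infty$, where $b=1/(a_1-1)$. Put $\tau_*=\tau(a_1)$ and $\Lambda=\lambda(\tau_*)$. Since $\tau_*=\log b+O(1)$,
\begin{equation}\label{eq:Lambda}
\Lambda=\sqrt{2\log_2b}+o(1),\qquad \sqrt{2\log\Lambda}=\sqrt{\log_3b}+o(1).
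\end{equation}

\begin{remark}\label{rem:scale}
Our lower bounds allow the statistician to know the noise spectrum, and hence to divide $\va_\ell$ by $C_{\ell;Z}^{1/2}$. The procedures that attain these bounds are unchanged by this rescaling. We therefore take $C_{\ell;Z}=1$ in all proofs except that of Proposition \ref{prop:nls}.
\end{remark}

\section{Optimal estimates near the Hilbert--Schmidt boundary}\label{sec:main}

We first construct the estimator. Define
\[
v(\alpha)=\sum_\ell d_\ell\ell^{-2\alpha},\qquad u_\ell(\tau)=\frac{\sqrt{d_\ell}\,\ell^{-\alpha}}{\sqrt{v(\alpha)}},\qquad r(\tau,\tau')=\langle u(\tau),u(\tau')\rangle ,
\]
so that $u(\tau)$ is a unit vector. If $(G,\alpha)$ is the true parameter, put
\[
\tau_0=\tau(\alpha),\qquad \mu=G\sqrt{Nv(\alpha)},\qquad f=\big(\sqrt{Nd_\ell}\,\phi_\ell\big)_\ell=\mu\,u(\tau_0).
\]
Then $|\mu|=\sqrt N\HS{\Phi}$. An estimator $\wh\Phi$ corresponds in the same way to a vector $\wh f$, and $N\HS{\wh\Phi-\Phi}^2=|\wh f-f|^2$.

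We regress $\va_\ell(t)$ on $\va_\ell(t-1)$ separately at each time step, and average the slopes:
\[
y_\ell=\sqrt{\frac{d_\ell}{N}}\sum_{t=1}^N\frac{\langle\va_\ell(t),\va_\ell(t-1)\rangle}{|\va_\ell(t-1)|^2},\qquad X(\tau)=\sum_\ell u_\ell(\tau)y_\ell .
\]
Unlike the pooled least squares slope, $y_\ell$ is exactly unbiased for $f_\ell$. Introduce the thresholds
\[
q_j(\tau)=\lambda(\tau)+j\lambda(\tau)^{-1/2}\quad(j=1,2,3),\qquad q=q_3 .
\]
On $[3,\infty)$ they are increasing and larger than 1, and both $q$ and $q^2$ are Lipschitz. If $X^2-q^2\le0$ on $J$, set $(\wh G,\wh\alpha)=(0,a_2)$. Otherwise let $\wh\tau=\tau(\wh\alpha)$ be the smallest maximizer of $X^2-q^2$, and set
\begin{equation}\label{eq:est}
\wh G=\frac{X(\wh\tau)}{\sqrt{Nv(\wh\alpha)}},\qquad\text{that is,}\qquad \wh f=X(\wh\tau)\,u(\wh\tau).
\end{equation}
This estimator uses neither the noise spectrum nor $a_1$.

The next two lemmas describe the curve $u$ and the noise process $S(\tau)=X(\tau)-\mu\,r(\tau,\tau_0)$. Derivatives are taken with respect to $\tau$.

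\begin{lemma}\label{lem:geom}
For all $\tau,\tau'\in J$ and $\mu,\mu'\in\R$:
\begin{enumerate}
\item[(i)] $v\asymp1/s\asymp e^\tau$ and $|(\log v)'|\le C$;
\item[(ii)] $|u^{(j)}(\tau)|\le C$ and $\sum_\ell\ell^{-1}u_\ell^{(j)}(\tau)^2\le Ce^{-\tau}$ for $j=0,1,2$;
\item[(iii)] $0<r(\tau,\tau')\le Ce^{-|\tau-\tau'|/2}$;
\item[(iv)] $|\mu'-\mu|+|\mu|\min(1,|\tau'-\tau|)\le C\,|\mu'u(\tau')-\mu u(\tau)|$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:noise}
We have $S=W+\Delta$, where $W(\tau)=\sum_\ell u_\ell(\tau)\zeta_\ell$ with $\zeta_\ell$ independent and standard normal. Both processes have smooth paths. For $p=5/2$ and every nonempty $J_k=J\cap[k,k+1]$ with integer $k\ge3$,
\begin{equation}\label{eq:sup}
\Big\|\sup_{J_k}(|W|+|W'|)\Big\|_p\le C,\qquad \Big\|\sup_{J_k}(|\Delta|+|\Delta'|)\Big\|_p\le Ce^{-k/2}.
\end{equation}
Moreover, the set $\{\tau:|S(\tau)|>q_2(\tau)\}$ is almost surely bounded, and
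\[
V:=\sup_{\tau\in J}S(\tau)^2\,\one\{|S(\tau)|>q_2(\tau)\}\qquad\text{satisfies}\qquad \E V^{5/4}\le C .
\]
\end{lemma}

When $L=\infty$, these lemmas show that almost surely $|X|<q$ for all large $\tau$. Hence $\wh\tau$ is well defined in this case too.

\subsection{Minimax risk}

\begin{theorem}\label{th:risk}
Under Conditions \ref{cond:model} and \ref{cond:regime},
\[
\inf_{\wh\Phi}\sup_{\theta\in\Theta}\Big(N\,\E_\theta\HS{\wh\Phi-\Phi}^2\Big)^{1/2}=\sqrt{2\log_2b}-\sqrt{\log_3b}+o(1).
\]
The infimum is over all estimators, including those that use the noise spectrum. The estimator \eqref{eq:est} attains the right-hand side.
\end{theorem}

We need one more lemma for each inequality. Both are stated under Condition \ref{cond:regime}, for $b$ large enough. For the upper bound, let $h=|\wh f-f|$ be the error of \eqref{eq:est}, and define the events
\begin{align*}
E&=\big\{\wh f\ne0,\ |\wh\tau-\tau_0|\le20\log\Lambda\big\},\\
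B&=\big\{X(\tau_0)^2\le q(\tau_0)^2+\Lambda^{9/10}+2V+2\mu^2/\Lambda^2\big\}.
\end{align*}

\begin{lemma}\label{lem:upper}
For every $\theta\in\Theta$:
\begin{enumerate}
\item[(i)] $\E_\theta[h^2\one_E]\le C\log\Lambda$;
\item[(ii)] $E^c\subset B$, and $h^2\le\mu^2+V+|\mu|/\Lambda$ on $E^c$;
\item[(iii)] $\PP_\theta(B)\le C/\mu^2$ if $|\mu|\ge3\Lambda$, while for $|\mu|\le3\Lambda$,
\[
\PP_\theta(B)\le F\big(\Lambda+C\Lambda^{-1/10}-|\mu|\big)+C\Lambda^{-9/8}.
\]
\end{enumerate}
\end{lemma}

For the lower bound, take $0<\mu\le2\Lambda$ and put
\begin{equation}\label{eq:points}
M=\Big\lfloor\frac{\tau_*}{2\Lambda}\Big\rfloor,\qquad \tau_j=\tau(\alpha_j)=\tau_*-j\Lambda,\qquad G_j=\frac{\mu}{\sqrt{Nv(\alpha_j)}},\qquad 1\le j\le M .
\end{equation}
We have $\tau_*/2\le\tau_j<\tau_*$ and $G_j\le C\Lambda e^{-\tau_*/4}$, so $(G_j,\alpha_j)\in\Theta$ for large $b$. Let $\PP_j$ be the corresponding law and $f^j=\mu u(\tau_j)$.

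\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item[(i)] Uniformly over events $A_1,\dots,A_M$ that depend on the data and satisfy $\sum_j\one_{A_j}\le2\Lambda^2$,
\[
\frac1M\sum_{j=1}^M\PP_j(A_j)\le F\big(\mu-\Lambda+\Lambda^{-1/2}\big)+o(1/\Lambda).
\]
\item[(ii)] If $\mu-\Lambda\to x\in\R$, then, uniformly over tests $\psi$ with values in $[0,1]$,
\[
\E_0\psi+\frac1M\sum_{j=1}^M\E_j(1-\psi)\ge F(-x)-o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:risk}]
By \eqref{eq:Lambda}, we must show that the root risk is $\Lambda-\sqrt{2\log\Lambda}+o(1)$.

\emph{Upper bound.} Lemmas \ref{lem:noise} and \ref{lem:upper} give
\[
\E_\theta h^2\le C\log\Lambda+(\mu^2+|\mu|/\Lambda)\,\PP_\theta(B)
\le\sup_{m\ge0}m^2F(\Lambda'-m)+C\Lambda^{7/8},
\]
where $\Lambda'=\Lambda+C\Lambda^{-1/10}$. Put $\omega=\sqrt{2\log\Lambda'}$ and $z=\Lambda'-m$, and fix $\varepsilon\in(0,1)$. We bound $m\sqrt{F(z)}$ in three ranges.

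If $z\ge\omega-\varepsilon$, it is at most $\Lambda'-\omega+\varepsilon$. If $0\le z\le\omega-\varepsilon$, the Gaussian tail estimate gives $1-F(z)\ge ce^{\varepsilon\omega}/(\Lambda'\omega)$. Hence, for large $b$,
\[
m\sqrt{F(z)}\le\Lambda'-\frac{ce^{\varepsilon\omega}}{2\omega}\le\Lambda'-\omega .
\]
If $z<0$, it is at most $\Lambda'/\sqrt2+C$. Therefore
\[
\sup_\Theta(\E_\theta h^2)^{1/2}\le\Lambda'-\omega+\varepsilon+O(\Lambda^{-1/8}).
\]
Since $\varepsilon$ is arbitrary, the upper bound follows.

\emph{Lower bound.} Take $\mu=\Lambda-\sqrt{2\log\Lambda}$ in \eqref{eq:points}. For an arbitrary estimator $\wh f$, let
\[
A_j=\big\{|\wh f-f^j|^2<(1-\Lambda^{-2})\mu^2\big\}.
\]
On $A_j$ we have $0<|\wh f|<\infty$ and
\[
2\mu\langle\wh f,u(\tau_j)\rangle>|\wh f|^2+\mu^2/\Lambda^2\ge2\mu|\wh f|/\Lambda .
\]
By Lemma \ref{lem:geom}(iii), the Gram matrix of the vectors $u(\tau_j)$ has row sums at most 2 for large $b$. Thus $\sum_j\langle\wh f,u(\tau_j)\rangle^2\le2|\wh f|^2$, and at most $2\Lambda^2$ of the events $A_j$ can occur together. Lemma \ref{lem:lower}(i) and the inequality $F(-z)\le e^{-z^2/2}/z$ yield
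\[
\frac1M\sum_j\PP_j(A_j)\le F\big(-\sqrt{2\log\Lambda}+\Lambda^{-1/2}\big)+o(1/\Lambda)=o(1/\Lambda).
\]
Consequently $\max_j\E_j|\wh f-f^j|^2\ge\mu^2(1-o(1/\Lambda))$, and the square root of this bound is $\mu-o(1)$.
\end{proof}

\begin{corollary}\label{cor:risk}
Consider the parameter space $0<|G|<1$, $1<\alpha\le a_2$.
\begin{enumerate}
\item[(i)] If $L=L_N$ is finite and tends to infinity, the minimax risk tends to zero if and only if $\log_3L_N=o(N)$.
\item[(ii)] If $L=\infty$, then for every $N$ and every estimator,
\[
\limsup_{\alpha\downarrow1}\ \sup_{0<|G|<1}\frac{N\,\E_\theta\HS{\wh\Phi-\Phi}^2}{2\log_2(1/(\alpha-1))}\ge1,
\]
with equality for \eqref{eq:est}. In particular, every estimator has infinite maximal risk.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is the case $a_1=1$ of the theorem. For the inequality in (ii), let $a_1\downarrow1$. The exponents $\alpha_j$ used in the lower bound exceed $a_1$ and tend to 1 uniformly in $j$, which gives the claim. For the equality, apply the upper bound with $a_1=(1+\alpha)/2$.
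\end{proof}

We now compare this with NLS. Suppose that $C_{\ell;Z}=H\ell^{-\gamma}$ with $H>0$ and $\gamma>2$, that $G\neq0$ and $1<a_1<\alpha<a_2$ are fixed, and that $L_N\to\infty$ with $(\log L_N)^2/\sqrt N\to0$. The NLS estimator minimizes $\sum_{t,\ell}|\va_\ell(t)-G\ell^{-\alpha}\va_\ell(t-1)|^2$, with the exponent restricted to $[a_1,a_2]$. By \cite[Theorem 3.9]{CD}, $\sqrt N(\wh\alpha_{\rm NLS}-\alpha)\to\mathcal N(0,\sigma^2)$ in law, where
\[
G^2\sigma^2=\frac{\sum_{\ell=1}^\infty w_\ell x_\ell^2C_{\ell;Z}}{\big(\sum_{\ell=1}^\infty w_\ell x_\ell^2\big)^2},\qquad
w_\ell=\frac{d_\ell\ell^{-2\alpha}C_{\ell;Z}}{1-\phi_\ell^2},\qquad
x_\ell=\log\ell-\frac{\sum_{k=1}^\infty w_k\log k}{\sum_{k=1}^\infty w_k}.
\]

\begin{proposition}\label{prop:nls}
Under these assumptions there is $c>0$, depending only on $a_2$ and $\gamma$, such that the plug-in NLS estimator satisfies
\[
\liminf_{N\to\infty}N\,\E_\theta\HS{\wh\Phi_{\rm NLS}-\Phi}^2\ge c\,(\alpha-1)^{-3}.
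\]
\end{proposition}

\begin{proof}
We may take $H=1$. Then
\[
\sum_{\ell=1}^\infty w_\ell x_\ell^2\le\sum_{\ell=1}^\infty w_\ell\log^2\ell\le\frac43\sum_{\ell=2}^\infty d_\ell\ell^{-4}\log^2\ell<\infty .
\]
The first two terms of the numerator add up to at least $2^{-2a_2-2\gamma}(\log2)^2/2$. Hence $G^2\sigma^2\ge c$. By Lemma \ref{lem:geom}(i) and (iv),
\[
N\HS{\wh\Phi_{\rm NLS}-\Phi}^2\ge\frac{cG^2}{s(\alpha)}\min\big(N,\ N|\tau(\wh\alpha_{\rm NLS})-\tau_0|^2\big).
\]
Here $s(\alpha)\to\alpha-1$, and $\sqrt N(\tau(\wh\alpha_{\rm NLS})-\tau_0)$ converges in law to $\mathcal N(0,\sigma^2/(\alpha-1)^2)$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Sharp threshold for the spectral parameters}

For $x\in\R$, let
\[
\Theta_x=\big\{\theta\in\Theta:\ \sqrt N\HS{\Phi}\ge\sqrt{2\log_2b}+x\big\}.
\]

\begin{theorem}\label{th:threshold}
Fix $x\in\R$ and $\varepsilon\in(0,1)$. Under Conditions \ref{cond:model} and \ref{cond:regime}, each of the quantities
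\begin{gather*}
\inf_{\wh G}\sup_{\Theta_x}\PP_\theta\big(|\wh G/G-1|>\varepsilon\big),\qquad
\inf_{\wh\alpha}\sup_{\Theta_x}\PP_\theta\big(|\wh\alpha-\alpha|>\varepsilon s(\alpha)\big),\\
\inf_\psi\Big\{\E_0\psi+\sup_{\Theta_x}\E_\theta(1-\psi)\Big\}
\end{gather*}
converges to $F(-x)$. The first two limits are attained by \eqref{eq:est}, and the third by the test $\psi=\one\{\sup_J(X^2-q^2)>\Lambda^{9/10}\}$.
\end{theorem}

\begin{proof}
For the lower bounds, take $\mu=\sqrt{2\log_2b}+x$ in \eqref{eq:points}. The points then lie in $\Theta_x$, and $\mu-\Lambda\to x$. We have $s(\alpha_{j+1})/s(\alpha_j)=e^\Lambda$ and $G_{j+1}/G_j\asymp e^{\Lambda/2}$. Thus, for large $b$, the events $\{|\wh G/G_j-1|\le\varepsilon\}$ are pairwise disjoint, and so are the events $\{|\wh\alpha-\alpha_j|\le\varepsilon s(\alpha_j)\}$. Lemma \ref{lem:lower}(i) gives the first two lower bounds, and Lemma \ref{lem:lower}(ii) gives the third.

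For the upper bounds, Lemma \ref{lem:upper} shows that, uniformly on $\Theta_x$,
\[
\PP_\theta(E^c)\le\PP_\theta(B)\le F(-x)+o(1),\qquad \PP_\theta\big(E\cap\{h>\sqrt\Lambda\}\big)=o(1).
\]
On $E\cap\{h\le\sqrt\Lambda\}$ we have $h/|\mu|\le C\Lambda^{-1/2}$. By Lemma \ref{lem:geom}(iv), both $|\wh\tau-\tau_0|$ and $|X(\wh\tau)/\mu-1|$ are then at most $C\Lambda^{-1/2}$. By Lemma \ref{lem:geom}(i), on this event
\[
\frac{\wh G}{G}=\frac{X(\wh\tau)}{\mu}\sqrt{\frac{v(\alpha)}{v(\wh\alpha)}}=1+o(1),\qquad
\frac{\wh\alpha-\alpha}{s(\alpha)}=e^{\tau_0-\wh\tau}-1=o(1).
\]
Finally, consider the test. Under $\PP_0$ we have $\sup_J(X^2-q^2)\le V$, so $\E_0\psi\to0$. Under $\PP_\theta$ we have $\{\psi=0\}\subset B$.
\end{proof}

\subsection{Consistency of maximum likelihood}

Suppose now that the noise spectrum is known and that $L=L_N$ is finite. The maximum likelihood estimator conditional on time $0$ is a minimizer $(\wt G_N,\wt\alpha_N)$ of
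\[
\sum_{t=1}^N\sum_\ell\frac{|\va_\ell(t)-G\ell^{-\alpha}\va_\ell(t-1)|^2}{C_{\ell;Z}},\qquad G\in\R,\quad\alpha\in[1,a_2].
\]
In this subsection the true parameter $(G_0,\alpha_0)$ is fixed, $\phi_\ell=G_0\ell^{-\alpha_0}$, and constants may depend on $(G_0,\alpha_0)$.

\begin{theorem}\label{th:mle}
Assume Condition \ref{cond:model} with $G_0\ne0$, let $L_N\to\infty$ as $N\to\infty$, and put
\[
\kappa=\frac12\sum_{\ell=1}^\infty(2\ell+1)\frac{\phi_\ell^2}{1-\phi_\ell^2}.
\]
\begin{enumerate}
\item[(i)] If $\limsup_NN^{-1}\log_3L_N<\kappa$, then $(\wt G_N,\wt\alpha_N)\to(G_0,\alpha_0)$ in probability.
\item[(ii)] If $\liminf_NN^{-1}\log_3L_N>\kappa$, then $(\wt G_N,\wt\alpha_N)\to(0,1)$ in probability.
\end{enumerate}
\end{theorem}

As in \cite{CD}, we profile out $G$. With the normalization $C_{\ell;Z}=1$, let
\begin{align*}
\wh U(\alpha)&=\frac1N\sum_{t,\ell}\ell^{-\alpha}\langle\va_\ell(t),\va_\ell(t-1)\rangle,&
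U(\alpha)&=\sum_\ell\frac{d_\ell\ell^{-\alpha}\phi_\ell}{1-\phi_\ell^2},\\
\wh D(\alpha)&=\frac1N\sum_{t,\ell}\ell^{-2\alpha}|\va_\ell(t-1)|^2,&
D(\alpha)&=\sum_\ell\frac{d_\ell\ell^{-2\alpha}}{1-\phi_\ell^2}.
\end{align*}
Then $\wt\alpha_N$ maximizes $Q=|\wh U|/\wh D^{1/2}$, and $\wt G_N=(\wh U/\wh D)(\wt\alpha_N)$.

\begin{lemma}\label{lem:mle}
In the setting of Theorem \ref{th:mle}, uniformly in $\alpha\in[1,a_2]$,
\[
\wh D=D+O_p(N^{-1/2}),\qquad \wh U=U+\sqrt{v/N}\,\big(W+O_p(1)\big),\qquad W/\sqrt v=O_p(1).
\]
Moreover, for every fixed $K$, $\sup_{\tau\in J,\,\tau\ge K}|W(\tau)|=(1+o_p(1))\sqrt{2\log_3L_N}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:mle}]
Since $\alpha_0>1$, we have $|U|\le C$ and $3\le v\le D\le v+C$ on $[1,a_2]$. By Lemma \ref{lem:mle}, uniformly in $\alpha$,
\begin{equation}\label{eq:Q}
Q=(1+o_p(1))\,\Big|\frac U{\sqrt D}+\sqrt{\frac vD}\,\frac W{\sqrt N}+o_p(1)\Big|,\qquad \frac{\wh U}{\wh D}=\frac UD+o_p(1).
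\end{equation}
Fix $\varepsilon>0$ and a large constant $K$. For large $N$, the set $\{\alpha:\tau(\alpha)\le K\}$ contains $\alpha_0$ and lies in a fixed compact subset of $(1,a_2]$. On this set $\sup|W|=O_p(1)$, and $U,D$ converge uniformly to the corresponding infinite series $U_\infty,D_\infty$. So $Q$ converges uniformly in probability to $|U_\infty|/\sqrt{D_\infty}$ there. By the Cauchy--Schwarz inequality, this continuous function has a unique maximum at $\alpha_0$, with value $\sqrt{2\kappa}$.

If $K$ is large enough, then $|U|/\sqrt D\le\varepsilon$ and $1-\varepsilon\le\sqrt{v/D}\le1$ on $\{\tau\ge K\}$. Put $\varrho_N=(2N^{-1}\log_3L_N)^{1/2}$. By \eqref{eq:Q} and Lemma \ref{lem:mle}, with probability tending to one,
\[
(1-2\varepsilon)\varrho_N-2\varepsilon\le\sup_{\tau\ge K}Q\le(1+\varepsilon)\varrho_N+2\varepsilon .
\]

In case (i) and for small $\varepsilon$, the right-hand side is eventually below a constant smaller than $\sqrt{2\kappa}$. The maximizer therefore lies in $\{\tau\le K\}$ with probability tending to one. Hence $\wt\alpha_N\to\alpha_0$ and $\wt G_N\to U_\infty(\alpha_0)/D_\infty(\alpha_0)=G_0$.

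In case (ii) and for small $\varepsilon$, the left-hand side is eventually above a constant larger than $\sqrt{2\kappa}$. Since $K$ can be arbitrarily large, $\tau(\wt\alpha_N)\to\infty$ in probability. Thus $\wt\alpha_N\to1$ and $D(\wt\alpha_N)\to\infty$, and \eqref{eq:Q} gives $\wt G_N\to0$.
\end{proof}

\section{Proofs of the auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
Since $1\le\ell^{2/\log L}\le e^2$, we have $d_\ell\ell^{-2\alpha}\asymp\ell^{-1-2s}$. Also $s\le2a_2$ and $e^{1/s}\le L$. Hence
\[
\sum_\ell\ell^{-1-2s}(1+s\log\ell)^4\le C\sum_{\ell=1}^\infty\ell^{-1-s}\le\frac Cs,\qquad
\sum_{\ell\le e^{1/s}}\ell^{-1-2s}\ge\frac{e^{-2}}s .
\]
Thus $v\asymp1/s\asymp e^\tau$. The probability weights $\pi_\ell=u_\ell^2\asymp s\ell^{-1-2s}$ satisfy
\begin{equation}\label{eq:weights}
\sum_\ell\pi_\ell(1+s\log\ell)^4\le C,\qquad \pi_\ell(1+s\log\ell)^4\le Cs/\ell .
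\end{equation}
Let $m$ and $\nu$ be the mean and the variance of $\log\ell$ under $\pi$. By \eqref{eq:weights}, $sm\le C$ and $s^2\nu\le C$. Using $d\alpha/d\tau=-s$, we find $(\log v)'=2sm$ and
\[
u_\ell'=s(\log\ell-m)u_\ell,\qquad u_\ell''=\big[s^2(\log\ell-m)^2-s(\log\ell-m)-2s^2\nu\big]u_\ell .
\]
Together with \eqref{eq:weights}, this proves (i) and (ii).

Let $\alpha'$ and $s'$ correspond to $\tau'$. Then
\begin{equation}\label{eq:r}
r(\tau,\tau')=\frac{v((\alpha+\alpha')/2)}{\sqrt{v(\alpha)v(\alpha')}}\le C\frac{\sqrt{ss'}}{s+s'}\le Ce^{-|\tau-\tau'|/2},
\end{equation}
which is (iii).

For (iv), we first show that $s^2\nu\ge c$. If $s\le1/6$, consider the sets $\{\ell:s\log\ell\le1/3\}$ and $\{\ell:2/3\le s\log\ell\le1\}$. On each of them $\sum1/\ell\ge1/(6s)$, so each has $\pi$-mass at least $c$. The values of $s\log\ell$ on the two sets differ by at least $1/3$, and the bound follows. If $s>1/6$, use the two points $\ell=1,2$ instead.

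Now $d^2\log v/d\alpha^2=4\nu\ge c/s^2$. With $\rho=\min(1,|\tau-\tau'|)$, the identity in \eqref{eq:r} gives
\[
-\log r\ge c\,\frac{(\alpha-\alpha')^2}{\max(s,s')^2}=c\big(1-e^{-|\tau-\tau'|}\big)^2\ge c\rho^2 .
\]
Hence $1-r^2\ge c\rho^2$. The number $h=|\mu'u(\tau')-\mu u(\tau)|$ is at least the distance from $\mu u(\tau)$ to the line spanned by $u(\tau')$. Therefore $h\ge|\mu|\sqrt{1-r^2}\ge c|\mu|\rho$. Finally, by (ii),
\[
|\mu'-\mu|\le h+|\mu|\,|u(\tau')-u(\tau)|\le h+C|\mu|\rho\le Ch. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Define
\begin{equation}\label{eq:eta}
\eta_\ell(t)=\frac{\langle\vz_\ell(t),\va_\ell(t-1)\rangle}{|\va_\ell(t-1)|},\qquad \zeta_\ell=\frac1{\sqrt N}\sum_{t=1}^N\eta_\ell(t).
\end{equation}
Conditionally on the past, $\eta_\ell(t)$ is standard normal. Since different multipoles are independent, the $\eta_\ell(t)$ are independent standard normal variables, and so are the $\zeta_\ell$. By \eqref{eq:ar},
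\[
y_\ell=f_\ell+\zeta_\ell+\delta_\ell,\qquad
\delta_\ell=\frac1{\sqrt N}\sum_{t=1}^N\eta_\ell(t)\Big(\frac{\sqrt{d_\ell}}{|\va_\ell(t-1)|}-1\Big).
\]
We set $\Delta=\sum_\ell u_\ell\delta_\ell$. The $\delta_\ell$ are independent and centered.

Let $\chi$ be the norm of a standard normal vector in $\R^d$. For $d\ge3$ we have $\|\sqrt d/\chi-1\|_p\le Cd^{-1/2}$. Indeed, this norm is finite because $p<3$, and for $d\ge7$ H\"older's inequality bounds it by $\|\chi^2/d-1\|_5\,\|\sqrt d/\chi\|_5\le Cd^{-1/2}$. Now $|\va_\ell(t-1)|$ has the law of $\chi/\sqrt{1-\phi_\ell^2}$ with $d=d_\ell$. Therefore
\[
\Big\|\frac{\sqrt{d_\ell}}{|\va_\ell(t-1)|}-1\Big\|_p\le Cd_\ell^{-1/2}+\phi_\ell^2\le C\ell^{-1/2}.
\]
For martingale differences $\xi_i$, the inequalities of Burkholder and Minkowski give
\begin{equation}\label{eq:burk}
\Big\|\sum_i\xi_i\Big\|_p^2\le C\sum_i\|\xi_i\|_p^2 .
\end{equation}
Applying \eqref{eq:burk} over $t$ yields $\|\delta_\ell\|_p\le C\ell^{-1/2}$, uniformly in $N$ and $\theta$.

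If $L=\infty$, then $\sqrt v\,W$ and $\sqrt v\,\Delta$ are Dirichlet series in $\alpha$. They converge almost surely at all rational $\alpha>1$, as sums of independent centered terms with summable variances. They are therefore analytic on $\alpha>1$ and can be differentiated termwise. For any $L$, applying \eqref{eq:burk} over $\ell$ and using Lemma \ref{lem:geom}(ii), we obtain
\[
\|W^{(j)}(\tau)\|_p\le C,\qquad\|\Delta^{(j)}(\tau)\|_p\le Ce^{-\tau/2},\qquad j=0,1,2 .
\]
The inequality $\sup_{J_k}|g|\le|g(\min J_k)|+\int_{J_k}|g'|$ now gives \eqref{eq:sup}.

Let $W_k$ and $\Delta_k$ be the suprema of $|W|$ and $|\Delta|$ on $J_k$. The process $W$ is Gaussian, centered and smooth, with unit variance. By Rice's formula (see \cite{AW,Dav}), its mean number of upcrossings of a level $z$ on $J_k$ is $(2\pi)^{-1}e^{-z^2/2}\int_{J_k}|u'|$. Hence, for $z\ge1$,
\[
\PP(W_k>z)\le Ce^{-z^2/2},\qquad \E\big[W_k^p\one\{W_k>z\}\big]\le Cz^pe^{-z^2/2}.
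\]
Put $S_k=\sup_{J_k}|S|\one\{|S|>q_2\}$. If $S_k>0$ and $W_k\le q_1(k)$, then $\Delta_k>\lambda(k)^{-1/2}$, and so $S_k\le q_1(k)+\Delta_k\le C\lambda(k)^{3/2}\Delta_k$. In every case, therefore,
\[
S_k\le W_k\one\{W_k>q_1(k)\}+C\lambda(k)^{3/2}\Delta_k .
\]
Since $q_1(k)^2/2\ge\log k+(2\log k)^{1/4}$,
\[
\sum_k\E S_k^p\le C\sum_{k\ge3}\Big[\frac{(\log k)^{p/2}}{k}e^{-(2\log k)^{1/4}}+(\log k)^{3p/4}e^{-pk/2}\Big]\le C .
\]
This bounds $\E V^{5/4}$, because $V^{5/4}=\sup_kS_k^p$. Each nonzero $S_k$ exceeds 1, so almost surely only finitely many of them are nonzero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Put $K=20\log\Lambda$, and note that $\lambda(\tau_0)\le\Lambda$.

(i) When $\wh f\ne0$, the pair $(\wh\mu,\wh\tau)$ with $\wh\mu=X(\wh\tau)$ maximizes
\[
2\mu'X(\tau')-\mu'^2-q(\tau')^2=\mu^2-|\mu'u(\tau')-f|^2+2\mu'S(\tau')-q(\tau')^2
\]
over $(\mu',\tau')\in\R\times J$. Comparing with $(\mu,\tau_0)$ gives
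\[
h^2\le2(\wh\mu-\mu)S(\wh\tau)+2\mu\big(S(\wh\tau)-S(\tau_0)\big)+q(\tau_0)^2-q(\wh\tau)^2 .
\]
Let $\Xi$ be the supremum of $|S|+|S'|$ over $\{\tau\in J:|\tau-\tau_0|\le K\}$. By \eqref{eq:sup}, $\E\,\Xi^2\le CK$. On $E$ we have $|S(\wh\tau)-S(\tau_0)|\le2\Xi\min(1,|\wh\tau-\tau_0|)$. Lemma \ref{lem:geom}(iv) and the Lipschitz property of $q^2$ then give $h^2\le C\Xi h+CK$. Thus $h^2\le C(\Xi^2+K)$ on $E$, which proves (i).

(ii) Call $\tau$ \emph{distant} if $|\tau-\tau_0|>K$, and abbreviate $r=r(\tau,\tau_0)$. For distant $\tau$ and large $\Lambda$,
\begin{equation}\label{eq:far}
r\,q(\tau)^3\le Ce^{-|\tau-\tau_0|/2}(\Lambda+|\tau-\tau_0|)^3\le C\Lambda^3e^{-K/4}\le1/\Lambda .
\end{equation}
At a distant point with $|S|\le q_2$, it follows that
\[
X^2-q^2\le2|\mu|rq+\mu^2r^2\le1+2\mu^2/\Lambda^2 .
\]
At a distant point with $|S|>q_2$, we have $X^2\le2V+2\mu^2/\Lambda^2$. On $E^c$, either $X^2-q^2\le0$ everywhere, or this function is maximized at a distant point. In both cases $B$ occurs.

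If $\wh f=0$, then $h^2=\mu^2$. Otherwise, on $E^c$ the point $\wh\tau$ is distant, and with $r=r(\wh\tau,\tau_0)$,
\[
h^2=\mu^2(1-r^2)+S(\wh\tau)^2 .
\]
If $|S(\wh\tau)|>q_2(\wh\tau)$, then $S(\wh\tau)^2\le V$. If not, the inequality $|X(\wh\tau)|>q(\wh\tau)$ forces $|\mu|r>\lambda(\wh\tau)^{-1/2}\ge1/q(\wh\tau)$. By \eqref{eq:far},
\[
S(\wh\tau)^2\le q(\wh\tau)^2\le|\mu|\,r\,q(\wh\tau)^3\le|\mu|/\Lambda .
\]

(iii) Recall that $X(\tau_0)=\mu+S(\tau_0)$ and $\E S(\tau_0)^2\le C$. If $|\mu|\ge3\Lambda$ and $\Lambda$ is large, then
\[
q(\tau_0)^2+\Lambda^{9/10}+2\mu^2/\Lambda^2\le\mu^2/8 .
\]
Hence $B\subset\{|S(\tau_0)|>|\mu|/2\}\cup\{V\ge\mu^2/16\}$, and Markov's inequality gives $\PP_\theta(B)\le C/\mu^2$.

Now let $|\mu|\le3\Lambda$. By Lemma \ref{lem:noise}, $\PP_\theta(V>\Lambda^{9/10})\le C\Lambda^{-9/8}$. It therefore suffices to bound the probability of
\[
B'=\big\{X(\tau_0)^2\le q(\tau_0)^2+4\Lambda^{9/10}\big\}.
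\]
On $B'$ we have $|X(\tau_0)|\le\Lambda+C\Lambda^{-1/10}$. If $\lambda(\tau_0)\ge\Lambda/2$, then $\tau_0\ge e^{\Lambda^2/8}$, and
\[
\PP_\theta\big(|\Delta(\tau_0)|>1/\Lambda\big)\le C\Lambda^2e^{-\tau_0}\le C\Lambda^{-2}.
\]
The claim follows in this case, because $W(\tau_0)$ is standard normal.

If $\lambda(\tau_0)<\Lambda/2$, then $|X(\tau_0)|\le0.6\Lambda$ on $B'$ for large $\Lambda$. For $|\mu|\ge0.8\Lambda$, Chebyshev's inequality gives $\PP_\theta(B')\le C\Lambda^{-2}$. For $|\mu|<0.8\Lambda$ the claim is trivial, because $F(\Lambda-|\mu|)\ge1-C\Lambda^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
We work under $\PP_0$. There the vectors $\va_\ell(t)=\vz_\ell(t)$ are independent and standard normal, and the variables \eqref{eq:eta} are functions of the data.

\emph{Gaussian approximation.} Fix $j$ and write $\phi_\ell=G_j\ell^{-\alpha_j}$. For large $b$ we have $G_j\le1/2$. Including the stationary initial law, the likelihood ratio $\LR_j=d\PP_j/d\PP_0$ is given by
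\begin{multline*}
\log\LR_j=\sum_\ell\Big[\frac{d_\ell}2\log(1-\phi_\ell^2)+\frac{\phi_\ell^2}2|\va_\ell(0)|^2\\
+\phi_\ell\sum_{t=1}^N\eta_\ell(t)|\va_\ell(t-1)|-\frac{\phi_\ell^2}2\sum_{t=1}^N|\va_\ell(t-1)|^2\Big].
\end{multline*}
Thus $\log\LR_j=\mu W(\tau_j)-\mu^2/2+R_j$, where
\begin{align*}
R_j={}&\sum_\ell\frac{d_\ell}2\big(\log(1-\phi_\ell^2)+\phi_\ell^2\big)+\sum_\ell\frac{\phi_\ell^2}2\big(|\va_\ell(0)|^2-d_\ell\big)\\
&+\sum_{\ell,t}\phi_\ell\,\eta_\ell(t)\big(|\va_\ell(t-1)|-\sqrt{d_\ell}\big)-\sum_{\ell,t}\frac{\phi_\ell^2}2\big(|\va_\ell(t-1)|^2-d_\ell\big).
\end{align*}
The first sum is at most $\sum_\ell d_\ell\phi_\ell^4\le CG_j^4$ in absolute value. Each of the other three has centered, orthogonal terms. Their variances are at most $\sum_\ell d_\ell\phi_\ell^4$, $2N\sum_\ell\phi_\ell^2$ and $N\sum_\ell d_\ell\phi_\ell^4$, respectively. Hence
\[
\|R_j\|_2\le C\sqrt N\,G_j=C\mu/\sqrt{v(\alpha_j)}\le C\Lambda e^{-\tau_*/4}.
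\]
When $L=\infty$, these estimates show that the series for $\log\LR_j$ converges almost surely to a finite limit. By Kakutani's dichotomy the two product measures are then equivalent, and $\LR_j$ is indeed the density.

Let $\wt\LR_j=\exp(\mu W(\tau_j)-\mu^2/2)$. Both $\LR_j$ and $\wt\LR_j$ have mean one, and $(1-e^{R_j})_+\le|R_j|$. Also $\|\wt\LR_j\|_2=e^{\mu^2/2}\le\tau_*^4$. Therefore
\begin{equation}\label{eq:tv}
\E_0|\LR_j-\wt\LR_j|=2\,\E_0(\wt\LR_j-\LR_j)_+\le2\|\wt\LR_j\|_2\|R_j\|_2\le C\Lambda\tau_*^4e^{-\tau_*/4}=o(1/\Lambda).
\end{equation}

\emph{Proof of (i).} Put $\beta=\Lambda-\Lambda^{-1/2}$ and $H_j=\wt\LR_j\one\{W(\tau_j)\le\beta\}$. Since $e^{\Lambda^2/2}=\tau_*$,
\begin{equation}\label{eq:trunc}
\E_0H_j=F(\beta-\mu),\qquad H_j\le e^{\beta^2/2},\qquad \frac{e^{\beta^2/2}}M\le C\Lambda e^{-\sqrt\Lambda}.
\end{equation}
By \eqref{eq:tv} and \eqref{eq:trunc},
\[
\PP_j(A_j)\le e^{\beta^2/2}\,\PP_0(A_j)+F(\mu-\beta)+o(1/\Lambda).
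\]
Average over $j$ and use $\sum_j\PP_0(A_j)\le2\Lambda^2$. The first term contributes at most $C\Lambda^3e^{-\sqrt\Lambda}=o(1/\Lambda)$, which proves (i).

\emph{Proof of (ii).} Now $\beta-\mu\to-x$, so $\overline H=M^{-1}\sum_jH_j$ has mean $F(-x)+o(1)$. For $i\ne j$, let $r=r(\tau_i,\tau_j)\le Ce^{-\Lambda/2}$. A Gaussian change of measure gives
\[
\E_0[H_iH_j]=e^{\mu^2r}\,\PP_0\big(\max\{W(\tau_i),W(\tau_j)\}\le\beta-\mu(1+r)\big)=F(-x)^2+o(1),
\]
uniformly in $i\neq j$. By \eqref{eq:trunc}, the diagonal terms contribute at most $e^{\beta^2/2}/M=o(1)$ to $\E_0\overline H{}^2$. Hence $\overline H\to F(-x)$ in $L^2(\PP_0)$. By \eqref{eq:tv}, every test satisfies
\begin{align*}
\E_0\psi+\frac1M\sum_j\E_j(1-\psi)&\ge\E_0\big[\psi+(1-\psi)\overline H\big]-o(1)\\
&\ge\E_0\min(1,\overline H)-o(1)=F(-x)-o(1). \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mle}]
Let $\Gamma_\ell=N^{-1}\sum_t|\va_\ell(t-1)|^2$. Its mean is $d_\ell/(1-\phi_\ell^2)$, and
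\[
\operatorname{Var}\Gamma_\ell=\frac{2d_\ell}{N^2}\sum_{t,t'=1}^N\frac{\phi_\ell^{2|t-t'|}}{(1-\phi_\ell^2)^2}\le\frac{Cd_\ell}N .
\]
Thus $\sum_\ell\ell^{-2}|\Gamma_\ell-\E\Gamma_\ell|=O_p(N^{-1/2})$. For all $\alpha\ge1$, this sum bounds both $|\wh D-D|$ and $|\sum_\ell\ell^{-\alpha}\phi_\ell\Gamma_\ell-U|$. By \eqref{eq:ar} and \eqref{eq:eta},
\[
\wh U=\sum_\ell\ell^{-\alpha}\phi_\ell\Gamma_\ell+\sqrt{\frac vN}\Big(W+\sum_\ell u_\ell\wt\delta_\ell\Big),\qquad
\wt\delta_\ell=\frac1{\sqrt N}\sum_{t=1}^N\eta_\ell(t)\Big(\frac{|\va_\ell(t-1)|}{\sqrt{d_\ell}}-1\Big).
\]
The $\wt\delta_\ell$ are independent and centered. By \eqref{eq:burk},
\[
\|\wt\delta_\ell\|_p\le C\big\||\va_\ell(0)|^2/d_\ell-1\big\|_p\le C\ell^{-1/2}.
\]
These are the only properties of $\delta_\ell$ used in proving the bound for $\Delta$ in \eqref{eq:sup}, so that bound also holds for $\sum_\ell u_\ell\wt\delta_\ell$. Summing over $k$ shows that both processes are $O_p(1)$ uniformly on $J$. This gives the expansion of $\wh U$. Similarly, $\E\sup_J|W|/\sqrt v\le C\sum_ke^{-k/2}\le C$.

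For the last claim, put $\tau^+=\max J=\log_2L_N+O(1)$. We have
\[
\sup_J|W|\le q_2(\tau^+)+\sqrt V+\sup_J|\Delta|=\sqrt{2\log_3L_N}+O_p(1).
\]
Conversely, fix $\varepsilon\in(0,1)$. By Lemma \ref{lem:geom}(iii), for large $N$ the set $J\cap[K,\infty)$ contains $n\ge c_\varepsilon\tau^+$ points at which the values of $W$ have pairwise correlations at most $\varepsilon$. By Slepian's lemma (see \cite{AW}), their maximum stochastically dominates
\[
\sqrt\varepsilon\,g_0+\sqrt{1-\varepsilon}\,\max_{1\le i\le n}g_i=\big(\sqrt{1-\varepsilon}+o_p(1)\big)\sqrt{2\log n},
\]
where the $g_i$ are independent and standard normal. Since $\log n\ge\log_3L_N-O(1)$ and $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\begin{thebibliography}{AFM20}

\bibitem[AFM20]{AFM} M. Aymone, S. Fr\'ometa and R. Misturini. Law of the iterated logarithm for a random Dirichlet series. \emph{Electron. Commun. Probab.} 25, no.~56, 1--14, 2020.

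\bibitem[AW09]{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem[CD21]{CD} A. Caponera and C. Durastanti. Parametric estimation for functional autoregressive processes on the sphere. arXiv:2107.08900, 2021.

\bibitem[CDV21]{CDV} A. Caponera, C. Durastanti and A. Vidotto. LASSO estimation for spherical autoregressive processes. \emph{Stochastic Process. Appl.} 137, 167--199, 2021.

\bibitem[CM21]{CM} A. Caponera and D. Marinucci. Asymptotics for spherical functional autoregressions. \emph{Ann. Statist.} 49, 346--369, 2021.

\bibitem[Dav77]{Dav} R. B. Davies. Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika} 64, 247--254, 1977.

\bibitem[DS01]{DS} L. D\"umbgen and V. G. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152, 2001.

\bibitem[DV26]{DV} C. Durastanti and A. Vidotto. Ridge regularization for spherical functional autoregressions. arXiv:2612.30812, 2026.

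\bibitem[IS03]{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Joh94]{Joh} I. M. Johnstone. On minimax estimation of a sparse normal mean vector. \emph{Ann. Statist.} 22, 271--289, 1994.

\bibitem[MR26]{MR} A. Mas and A. Roche. Minimax prediction in the functional autoregressive model. arXiv:2607.04823, 2026.

\bibitem[Rob12]{Rob} P. M. Robinson. Inference on power law spatial trends. \emph{Bernoulli} 18, 644--677, 2012.

\bibitem[Spo96]{Spo} V. G. Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 2477--2498, 1996.

\bibitem[Wol57]{Wol} J. Wolfowitz. The coding of messages subject to chance errors. \emph{Illinois J. Math.} 1, 591--606, 1957.

\end{thebibliography}

\end{document}
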